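# Shallow Neural Network Regression with Functional Covariates: A Sharp Depth Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks attain fast rates in functional regression when the response depends on $q$ linear indices of the covariate through a compositional link. The advantage over shallow networks in this model has been argued by comparing upper bounds. We determine what one hidden ReLU layer can actually achieve, for a Gaussian covariate, fixed $q\ge2$ and links of Hölder smoothness $\alpha\ge1$. Put $\bar\alpha=\min(\alpha,2q)$. For every $m$ we construct a link, composed of functions of at most two variables, on which every shallow network with $m$ neurons has squared error at least $c\,m^{-2\bar\alpha/q}$, whatever its weights. Up to logarithms, this error is attainable for every $\alpha$-smooth link. Compositional structure therefore does not improve the shallow exponent at all. The previous bound for such links had exponent $2\alpha/(q-1)$. We also show that width-penalized least squares over bounded shallow networks has worst-case prediction error $n^{-2\bar\alpha/(2\bar\alpha+q)}$ plus the usual truncation term, up to logarithms, at the best penalty of order at least $(\log n)^2/n$ per neuron.

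## 1. Introduction

In scalar-on-function regression, a response is predicted from a random curve. Smoothness of the regression function alone does not yield polynomial convergence rates, so some structure is needed. A common choice lets the response depend on finitely many linear indices of the curve through an unknown link.

Zhou, Hong, Ding & Wang (2026) study neural networks for such data, and their Appendix A asks when depth helps. They consider a link of $q$ indices composed of $\alpha$-smooth functions, each with at most $d_{\max}$ arguments. The link contributes $n^{-2\alpha/(2\alpha+d_{\max})}$ to their bound for deep networks. They contrast this with $n^{-2\alpha/(2\alpha+q)}$, which results when a shallow network treats the link as an unstructured function.

The second rate comes from an upper bound. A shallow network chooses its weights freely, and it might exploit the composition in some other way. The usual counting arguments cannot exclude this, because compositional classes are too small.

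In this paper, we show that the shallow exponent cannot be improved, even for $d_{\max}=2$ and with unrestricted weights. The main step associates with each function a matrix to which a ReLU neuron contributes rank at most two. For a radial function oscillating at frequency $\omega$, this matrix has order $\omega^q$ large singular values. We then prove a matching upper bound up to logarithms, which shows that the approximation exponent is $\alpha/q$ exactly when $\alpha\le2q$. Finally, we obtain upper and lower bounds on the prediction error of shallow least squares with a sufficiently large width penalty.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Background and Literature Review

### 2.1. Regression Models with Functional Covariates

Suppose that the covariance eigenvalues decay like $k^{-a}$ and the slope coefficients like $k^{-b}$. The benchmark for prediction in the functional linear model is then $n^{-(a+2b-1)/(a+2b)}$; see Cai & Hall (2006). Chen et al. (2011) obtained polynomial rates in index models with an unknown link.

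Zhou et al. (2026, Proposition A.1) apply a deep ReLU network to the leading principal component scores. Under a covering-number condition on the network class, they state the prediction rate

$$
n^{-\frac{a+2b-1}{a+2b}}+n^{-\frac{2\alpha}{2\alpha+d_{\max}}} \tag{1}
$$

up to logarithms. We use (1) only for comparison.

### 2.2. Shallow and Deep Network Approximation

The benefit of depth for compositional functions was emphasized by Poggio et al. (2017) and developed statistically by Schmidt-Hieber (2020). Eldan & Shamir (2016) and Daniely (2017) proved separations as the dimension grows. We keep the dimension fixed and seek the exact exponent.

Over a full Hölder or Sobolev ball in $q$ variables, $m$ ReLU neurons attain $L^2$ error $m^{-\alpha/q}$, up to logarithms, for $\alpha\le(q+3)/2$ (Petrushev, 1998; Mao et al., 2024). Siegel & Xu (2022) obtained nearly $m^{-2}$ for sufficiently smooth functions. The order $m^{-2}$ cannot be beaten for a quadratic (Safran & Shamir, 2017). Counting arguments give the lower bound $m^{-\alpha/q}$ up to a logarithm (Maiorov & Meir, 2000), but they need the entropy of the full ball.

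The closest lower bounds for compositional targets concern radial functions. Oskolkov (1997) and Konovalov et al. (2008) studied their approximation by sums of $m$ arbitrary ridge functions. This yields the lower bound $m^{-\alpha/(q-1)}$, which Chui et al. (2019) used for depth separation. Arbitrary ridge functions attain that order (Maiorov, 1999). A stronger bound must therefore count the offsets of the neurons as well as their directions.

Our proof uses the ridge polynomial identities of Petrushev (1998) and follows Oskolkov in relating ridge approximation to quadrature. Related matrix arguments give lower bounds for quadrature with signed weights (Vybíral, 2020), and Bruna (2026) uses flattenings of Hermite tensors against shallow networks. The new ingredient here is a flattening in direction and offset jointly.

## 3. Shallow Regression with Functional Covariates

We observe independent copies $(X_i,Y_i)$, $i\le n$, from

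$$
Y=f_\star(X)+\varepsilon,\qquad f_\star(X)=g(\eta(X)),\qquad \eta(X)=(\langle X,\theta_1\rangle,\dots,\langle X,\theta_q\rangle).
$$

Here $q\ge2$ is fixed and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. The prediction error is

$$
\mathfrak R(f,f_\star)=\mathbb E_*\{f(X^*)-f_\star(X^*)\}^2,
$$

where $X^*$ is a new covariate.

**Assumption 3.1.** The covariate $X=\sum_k\xi_k\phi_k$ is a centered Gaussian element of $\mathcal L^2[0,1]$. Its eigenvalues satisfy $\lambda_k=\mathbb E\xi_k^2\asymp k^{-a}$ with $a>1$.

**Assumption 3.2.** The slopes are $\theta_j=\sum_k\theta_{jk}\phi_k$, with $|\theta_{jk}|\le C_\theta k^{-b}$ and $b>1/2$.

Fix $\alpha\ge1$ and write $\bar\alpha=\min(\alpha,2q)$. The norm $\|g\|_{C^\alpha}$ bounds all derivatives of order at most $k=\lceil\alpha\rceil-1$, together with the $(\alpha-k)$-Hölder seminorms of those of order $k$.

Let $\varsigma$ be a smooth function that equals $t^2$ on $[-1,1]$ and is constant outside $[-2,2]$. We use two classes of links:

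$$
\mathcal G_{\rm rad}=\Big\{x\mapsto h\Big(\sum_{j=1}^q\varsigma(x_j)\Big):\|h\|_{C^\alpha}\le1\Big\},\qquad
\mathcal G=\{g:\|g\|_{C^\alpha}\le C_g\}.
$$

The constant $C_g$ is large enough that $\mathcal G_{\rm rad}\subset\mathcal G$.

The sum in $\mathcal G_{\rm rad}$ can be evaluated along a binary tree. Thus $\mathcal G_{\rm rad}$ lies in the compositional class of Zhou et al. (2026) whenever $d_{\max}\ge2$ and the number of layers and the norm bound are large enough in terms of $q$ and $\alpha$. By the chain rule, that class lies in $\mathcal G$ for a suitable $C_g$. We prove lower bounds on $\mathcal G_{\rm rad}$ and upper bounds on $\mathcal G$, so both apply to it.

The shallow networks with at most $m$ neurons form the class

$$
\mathcal S_m=\Big\{c_0+\sum_{i=1}^mc_i(\langle\beta_i,X\rangle-t_i)_+:\ c_i,t_i\in\mathbb R,\ \beta_i\in\mathcal L^2[0,1]\Big\}.
$$

This includes networks applied to any number of principal component scores, to bin averages, or to a learned basis. Below, $c$ and $C$ are positive constants that do not depend on $m$, $n$, the truncation level or the penalty.

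### 3.1. A Lower Bound for Every Shallow Network

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, fix linearly independent slopes $\theta_1,\dots,\theta_q$. There is $c>0$ such that, for every $m\ge1$, some $g\in\mathcal G_{\rm rad}$ satisfies*

$$
\inf_{f\in\mathcal S_m}\mathfrak R(f,g\circ\eta)\ge c\,m^{-2\bar\alpha/q}.
$$

*If $\alpha$ is not an integer, or if $\alpha\ge2q$, the same $g$ works for all $m$.*

The bound has no logarithmic loss and allows arbitrarily large weights. Its proof establishes the same statement in $L^2$ of the unit ball of $\mathbb R^q$. It therefore also applies to ordinary multivariate regression with a design density bounded below on that ball.

One more hidden layer changes the picture. For $1\le\alpha\le2$, interpolating $\varsigma$ and $h$ piecewise linearly approximates every link in $\mathcal G_{\rm rad}$ uniformly to $O(m^{-\alpha})$, using $O(m)$ neurons in two layers. By Theorem 3.3, one layer needs order $m^q$ neurons for this accuracy.

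The theorem also constrains every training method. For $\alpha=1$ and $d_{\max}=2$, the rate (1) is $n^{-1/2}$. An estimator with values in $\mathcal S_m$ can attain this rate uniformly only if $m\gtrsim n^{q/4}$. For $q\ge5$, it needs more neurons than observations.

### 3.2. A Matching Upper Bound

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, let $g\in\mathcal G$, $K\ge q$ and $m\ge2$. There is $f\in\mathcal S_m$, depending only on $\xi_1,\dots,\xi_K$, such that*

$$
\mathfrak R(f,g\circ\eta)\le C\big\{K^{1-a-2b}+(\log m)^Cm^{-2\bar\alpha/q}\big\}.
$$

Letting $K\to\infty$ shows that $\mathcal G_{\rm rad}$ and $\mathcal G$ have the same shallow approximation exponent. For $\alpha\le(q+3)/2$, the upper bound follows the known rates of Section 2.2. We have not found the range $(q+3)/2<\alpha\le2q$ in the literature. To reach it, the construction gives low frequencies few directions and many offsets.

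### 3.3. Prediction Error of Penalized Least Squares

As in Zhou et al. (2026), we use the population scores. Let

$$
K=\lceil n^{1/(a+2b)}\rceil,\qquad Z=(\xi_k/\sqrt{\lambda_k})_{k\le K},\qquad R_n=2+\log n.
$$

For $0\le m\le n$, let $\mathcal F_m\subset\mathcal S_m$ consist of the functions $N(VZ)$, where $V\in\mathbb R^{q\times K}$ satisfies $\|V\|_{\rm op}\le1$ and

$$
N(x)=\sum_{i=1}^mc_i(u_i\cdot x-t_i)_+,\qquad |u_i|\le1,\quad |c_i|,|t_i|\le n^3,\quad \sup_{|x|\le R_n}|N(x)|\le C_g+1.
$$

The shared matrix $V$ keeps the parameter count at $O(K+m)$, as in the deep network behind (1). Define

$$
(\hat m,\hat f)\in\arg\min_{0\le m\le n,\ f\in\mathcal F_m}\Big[\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\kappa m\Big]. \tag{2}
$$

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, there are $C_0,C>0$ such that the following holds for all large $n$ and all $\kappa\in[C_0(\log n)^2/n,\,1]$. Put*

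$$
r_n(\kappa)=n^{-\frac{a+2b-1}{a+2b}}+\kappa^{\frac{2\bar\alpha}{2\bar\alpha+q}}.
$$

*(i) For every $f_\star$ with link in $\mathcal G$, we have $\mathfrak R(\hat f,f_\star)\le(\log n)^Cr_n(\kappa)$ with probability at least $1-C/n$.*

*(ii) For some $f_\star$ with link in $\mathcal G_{\rm rad}$, which may depend on $n$ and $\kappa$, we have $\mathfrak R(\hat f,f_\star)\ge(\log n)^{-C}r_n(\kappa)$ with probability at least $1-C/n$.*

Up to logarithms, the best penalty in this range gives

$$
n^{-\frac{a+2b-1}{a+2b}}+n^{-\frac{2\bar\alpha}{2\bar\alpha+q}}.
$$

For $\alpha\le2q$, this confirms the shallow rate suggested by Zhou et al. (2026) as the actual worst-case rate of (2). For $\alpha>2q$, the suggested rate is too optimistic, since the link term saturates at $n^{-4/5}$.

With $d_{\max}=2$, the rate is polynomially slower than (1) whenever $q\ge3$ and $a+2b>1+2\bar\alpha/q$. The last condition always holds if $q\ge2\alpha$.

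## 4. Discussion

Theorem 3.3 covers all weights and all training methods at a given width. Theorem 3.5 concerns the estimator (2), and it says nothing about smaller penalties or weight decay. Some restriction of this kind is necessary: a shallow network of unlimited width can approximate any square-integrable predictor, including a fitted deep network. Clipping the output amounts to adding a layer and is not covered by the lower bounds. We have not determined whether the logarithm in Theorem 3.4 is needed.

## A. Proofs of Theorems

Let $\mathbb B$ be the unit ball of $\mathbb R^q$. Let $\mathbb S$ be its boundary, with uniform probability measure $du$. A network on $\mathbb R^q$ with $m$ neurons is a constant plus a linear combination of $m$ functions $(v\cdot x-t)_+$.

Fix a nonzero, even, smooth function $\chi$ supported in $\{1/4\le|t|\le1/2\}$. For $\omega\ge1$, put

$$
H_\omega(t)=\chi(t)\cos(\omega t),\qquad F_\omega(x)=\omega^{(q-1)/2}\int_{\mathbb S}H_\omega(u\cdot x)\,du .
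$$

The following three lemmas are proved in Appendix B.

**Lemma A.1.** *There are smooth functions $h_\omega:\mathbb R\to\mathbb R$ such that $F_\omega(x)=h_\omega(|x|^2)$ on $\mathbb B$ and $\|h_\omega^{(j)}\|_\infty\le C_j\omega^j$ for all $j\ge0$.*

**Lemma A.2.** *There are constants $\omega_0\ge1$ and $c_0>0$, and seminorms $\|\cdot\|_\omega$ on $L^2(\mathbb B)$ for $\omega\ge\omega_0$, such that:*

*(i) $\|f\|_\omega\le C\|f\|_{L^2(\mathbb B)}$;*

*(ii) $\|F_\omega-N\|_\omega\ge c_0$ for every network $N$ with at most $c_0\omega^q$ neurons;*

*(iii) $\|F_{\omega'}\|_\omega\le C_p\min(\omega/\omega',\omega'/\omega)^p$ for all $\omega'\ge\omega_0$ and $p\ge1$.*

**Lemma A.3.** *Let $\|g\|_{C^\alpha}\le C'$, $G\sim N(0,I_q)$, $m\ge2$ and $R\ge2+\log m$. There is $N(x)=\sum_{i\le m}c_i(u_i\cdot x-t_i)_+$ with $|u_i|=1$, $|c_i|\le m^3$ and $|t_i|\le R+2$ such that*

$$
\sup_{|x|\le R}|N(x)|\le\|g\|_\infty+1,\qquad \mathbb E\{N(G)-g(G)\}^2\le R^Cm^{-2\bar\alpha/q}.
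$$

*The constant $C$ depends only on $q$, $\alpha$ and $C'$.*

*Proof of Theorem 3.3.* The Gaussian vector $\eta$ is nondegenerate, so its density is bounded below on $\mathbb B$. Write $X=\mathbb E(X\mid\eta)+X^\perp$. The first term is linear in $\eta$, and $X^\perp$ is independent of $\eta$. For each value of $X^\perp$, a function in $\mathcal S_m$ is therefore a network in $\eta$ with $m$ neurons. It suffices to prove

$$
\inf_N\|g-N\|_{L^2(\mathbb B)}\ge c\,m^{-\bar\alpha/q}, \tag{3}
$$

where $N$ ranges over networks on $\mathbb R^q$ with $m$ neurons.

Suppose first that $\alpha\ge2q$. Choose a smooth $g^\circ\in\mathcal G_{\rm rad}$, with bounded derivatives, that equals a positive multiple of $|x|^2$ on $\mathbb B$. On a line parallel to the first axis, $N$ has at most $m+1$ affine pieces. The squared $L^2$ distance from $t^2$ to the affine functions on an interval of length $\ell$ is $\ell^5/180$. Summing over the pieces by convexity, and integrating over a cube inside $\mathbb B$, gives $\|g^\circ-N\|^2_{L^2(\mathbb B)}\ge c(m+1)^{-4}$. This is (3).

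Now let $\alpha<2q$, and take $\omega=\max\{\omega_0,(m/c_0)^{1/q}\}$. Lemma A.1 gives $\|\omega^{-\alpha}h_\omega\|_{C^\alpha}\le C$. Hence some $g\in\mathcal G_{\rm rad}$ equals $c\,\omega^{-\alpha}F_\omega$ on $\mathbb B$. Parts (i) and (ii) of Lemma A.2 give (3).

It remains to find one link for all $m$ when $\alpha$ is not an integer. Let $\omega_i=\omega_0\Lambda^i$, with $\Lambda\ge2$, and put $h=\sum_{i\ge0}\omega_i^{-\alpha}h_{\omega_i}$. With $k=\lfloor\alpha\rfloor$, the series of derivatives of order at most $k$ converge uniformly, and

$$
|h^{(k)}(y)-h^{(k)}(y')|\le C\sum_i\omega_i^{k-\alpha}\min(1,\omega_i|y-y'|)\le C|y-y'|^{\alpha-k}.
$$

Thus $h\in C^\alpha$. Lemma A.2(iii) with $p=\alpha+1$ gives

$$
\sum_{l\ne i}\omega_l^{-\alpha}\|F_{\omega_l}\|_{\omega_i}\le2C_p\,\omega_i^{-\alpha}\sum_{l\ge1}\Lambda^{-l}\le\tfrac12c_0\,\omega_i^{-\alpha}
$$

for a sufficiently large fixed $\Lambda$. Given $m$, take the least $i$ with $c_0\omega_i^q\ge m$. Then $\|h(|\cdot|^2)-N\|_{\omega_i}\ge c_0\omega_i^{-\alpha}/2$ for every $N$ with $m$ neurons. Lemma A.2(i) proves (3) for the link defined by a fixed multiple of $h$. $\square$

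*Proof of Theorem 3.4.* Let $\eta_K$ be the index vector truncated after $K$ scores. Since $g$ is Lipschitz,

$$
\mathbb E\{g(\eta)-g(\eta_K)\}^2\le C\sum_{j\le q}\sum_{k>K}\lambda_k\theta_{jk}^2\le CK^{1-a-2b}.
$$

With $Z=(\xi_k/\sqrt{\lambda_k})_{k\le K}$, write $\eta_K=AVZ$, where $V\in\mathbb R^{q\times K}$ has orthonormal rows. Then $VZ\sim N(0,I_q)$, and $\|A\|_{\rm op}\le C$ because the indices have bounded variances. Apply Lemma A.3 to $g\circ A$. For every $R\ge2+\log m$, it gives

$$
\mathfrak R(N(VZ),f_\star)\le C\{K^{1-a-2b}+R^Cm^{-2\bar\alpha/q}\}. \tag{4}
$$

Take $R=2+\log m$. $\square$

*Proof of Theorem 3.5.* Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and put

$$
L_n(f)=\frac1n\sum_i\big[\{Y_i-f(X_i)\}^2-\varepsilon_i^2\big].
$$

Choose $B=C\sqrt{\log n}\ge C_g+1$ so that $\max_i|Y_i|\le B$ with probability at least $1-1/n$. Let $\bar f$ denote $f$ clipped to $[-B,B]$. Clipping is used only in the analysis. On the event just described, $L_n(\bar f)\le L_n(f)$ for every $f$.

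For $f\in\mathcal F_m$, clipping has an effect only where $|VZ|>R_n$. This event has probability at most $Ce^{-R_n^2/4}$, and the weights are polynomially bounded. Hence $\|f-\bar f\|^2\le1/n$, uniformly over the classes.

For fixed $f$, the summands of $L_n(\bar f)$ are $(\bar f-f_\star)^2-2\varepsilon(\bar f-f_\star)$. They satisfy Bernstein's moment condition with variance factor $CB^2\|\bar f-f_\star\|^2$ and scale $CB^2$. With probability at least $1-2e^{-x}$, therefore,

$$
\big|L_n(\bar f)-\|\bar f-f_\star\|^2\big|\le\tfrac14\|\bar f-f_\star\|^2+CB^2x/n.
$$

On $\{|Z|\le n\}$, whose complement has exponentially small probability, the networks are $n^C$-Lipschitz in their $O(m+K)$ parameters. Thus $\mathcal F_m$ has a uniform $n^{-2}$-net on this set with logarithmic size at most $C(m+K)\log n$. A union bound over these nets and over $m$ shows that, with probability at least $1-C/n$,

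$$
\big|L_n(\bar f)-\|\bar f-f_\star\|^2\big|\le\tfrac12\|\bar f-f_\star\|^2+C_1\frac{(m+K)(\log n)^2}{n} \tag{5}
$$

for all $m\le n$ and $f\in\mathcal F_m$.

Take $C_0=2C_1$ and $m=\max\{2,\lceil\kappa^{-q/(2\bar\alpha+q)}\rceil\}\le n$. The network $f^\circ$ in (4), constructed with $R=R_n$, belongs to $\mathcal F_m$. With probability at least $1-1/n$, it is unaffected by clipping at all sample points. By (2),

$$
L_n(\bar{\hat f})+\kappa\hat m\le L_n(\bar f^\circ)+\kappa m.
$$

Applying (5) to both sides and then using (4) gives

$$
\mathfrak R(\hat f,f_\star)+\kappa\hat m\le C\Big\{\|f^\circ-f_\star\|^2+\kappa m+\frac{K(\log n)^2}n\Big\}\le(\log n)^Cr_n(\kappa). \tag{6}
$$

The constants are uniform over the admissible $f_\star$. This proves (i).

For (ii), suppose first that the second term of $r_n(\kappa)$ is the larger. Then (6) gives, for every admissible $f_\star$ and with probability at least $1-C/n$,

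$$
\hat m\le m_0:=\big\lceil2(\log n)^C\kappa^{-q/(2\bar\alpha+q)}\big\rceil.
$$

Take $\theta_j=C_\theta q^{-b}\phi_j$ and the link that Theorem 3.3 supplies for $m_0$. On this event, $\mathfrak R(\hat f,f_\star)\ge c\,m_0^{-2\bar\alpha/q}$, as required.

If the first term is the larger, use the smooth link $g^\circ$ from the proof of Theorem 3.3. Keep the same slopes, but add $\sum_{k>K}C_\theta k^{-b}\phi_k$ to $\theta_1$. Given $Z$, the first index is then perturbed by $\delta W$, where $W\sim N(0,1)$ is independent of $Z$ and $\delta^2\asymp K^{1-a-2b}$. Gaussian integration by parts gives

$$
\operatorname{Var}(f_\star\mid Z)\ge\operatorname{Cov}(f_\star,W\mid Z)^2=\delta^2\,\{\mathbb E(\partial_1g^\circ(\eta)\mid Z)\}^2.
$$

As $\delta\to0$, the expectation of the last squared factor converges to a positive constant. Since $\hat f$ is a function of $Z$, its prediction error is at least $\mathbb E\operatorname{Var}(f_\star\mid Z)\ge cK^{1-a-2b}$. $\square$

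## B. Proofs of Auxiliary Results

*Proof of Lemma A.1.* We have $F_\omega(x)=\varphi_\omega(|x|)$, where

$$
\varphi_\omega(r)=c_q\,\omega^{(q-1)/2}\int_0^1H_\omega(rz)(1-z^2)^{(q-3)/2}\,dz.
$$

This vanishes for $r\le1/4$. For $1/4\le r\le2$, the $j$th derivative of the integral is a finite linear combination of terms

$$
\omega^l\int_0^1A(z)(1-z)^{\beta-1}e^{\pm i\omega rz}\,dz,\qquad l\le j,\quad\beta=\frac{q-1}2.
$$

Each $A$ vanishes on $[0,1/8]$ and has derivatives bounded uniformly in $r$ and $\omega$.

Split each integral with a smooth cutoff at $1-z\asymp1/\omega$. The part near $z=1$ is $O(\omega^{-\beta})$. Integrating the other part by parts $p>\beta$ times bounds it by

$$
C\omega^{-p}\int_{1/\omega}^\infty y^{\beta-1-p}\,dy=O(\omega^{-\beta}).
$$

Hence $|\varphi_\omega^{(j)}|\le C_j\omega^j$ on $[0,2]$. For $y\ge0$, let $h_\omega(y)$ be $\varphi_\omega(\sqrt y)$ times a fixed smooth cutoff that equals one on $[0,1]$ and zero beyond $2$. Set $h_\omega(y)=0$ for $y<0$. $\square$

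*Proof of Lemma A.2.* We begin with the classical facts that we need. Let $P_k^\nu$ be the orthonormal Gegenbauer polynomials for the weight $w_\nu(t)=(1-t^2)_+^{\nu-1/2}$. They satisfy (Szegő, 1975, Section 4.7)

$$
(P_k^\nu)'=\sqrt{k(k+2\nu)}\,P_{k-1}^{\nu+1},\qquad (w_{\nu+1}P_{k-1}^{\nu+1})'=-\sqrt{k(k+2\nu)}\,w_\nu P_k^\nu. \tag{7}
$$

Write $U_k=P_k^{q/2}$, $P_k=P_k^{q/2+2}$ and $w=w_{q/2+2}$. Normalize Lebesgue measure on $\mathbb B$ so that $\int_{\mathbb B}h(u\cdot x)\,dx=\int h\,w_{q/2}$. Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ restricted to $\mathbb S$. Its dimension is $d_k=\binom{k+q-1}{q-1}$.

We use three identities from Petrushev (1998, Section 3):

- (a) $U_k(u\cdot x)$ is orthogonal in $L^2(\mathbb B)$ to all polynomials of degree less than $k$.
- (b) $\int_{\mathbb B}U_k(u\cdot x)U_k(u'\cdot x)\,dx=U_k(u\cdot u')/U_k(1)$.
- (c) $d_kU_k(u\cdot u')/U_k(1)$ is the reproducing kernel of $\mathcal P_k$ in $L^2(\mathbb S,du)$.

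In this proof, unmarked norms and inner products refer to the measure $du\,w(t)\,dt$ on $\mathbb S\times[-1,1]$.

**Step 1: frequency localization.** Put $\rho_\omega=\omega^{-2}H_\omega''$, and let $\Pi_I$ be the projection onto $\operatorname{span}\{P_k:k\in I\}$. We have $\|\rho_\omega^{(j)}\|_\infty\le C_j\omega^j$, and $\|\rho_\omega\|^2\to\frac12\int\chi^2w>0$. We claim that, for all integers $p,k\ge1$,

$$
\|\Pi_{[k,\infty)}\rho_\omega\|\le C_p(\omega/k)^p,\qquad\|\Pi_{[0,k]}\rho_\omega\|\le C_p(k/\omega)^p. \tag{8}
$$

For the first bound, integrate by parts $p$ times using the second identity in (7). Bessel's inequality then gives

$$
\sum_{j\ge p}j^{2p}\langle\rho_\omega,P_j\rangle^2\le C_p\|\rho_\omega^{(p)}\|_\infty^2.
$$

This proves the bound for $k\ge p$, and it is trivial for $k<p$.

For the second bound, let $y$ be a polynomial of degree at most $k$. The first identity in (7) gives $\|y^{(j)}\|_{L^2[-1/2,1/2]}\le C_jk^j\|y\|$. Also $\rho_\omega=\operatorname{Re}(A_\omega e^{i\omega t})$, where $A_\omega$ is supported in $[-1/2,1/2]$ and has derivatives bounded uniformly in $\omega$. Integrating by parts $p$ times gives $|\langle\rho_\omega,y\rangle|\le C_p(k/\omega)^p\|y\|$.

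Set $D=\lfloor\omega/L\rfloor$ and $J=\lceil L\omega\rceil$. By (8), we can fix $L\ge10$ and then $\omega_0\ge L$ so that, for $\omega\ge\omega_0$,

$$
\rho_\omega=\rho_1+\rho_2,\qquad\rho_1=\Pi_{[4D,J-2D]}\rho_\omega,\qquad\|\rho_2\|\le\|\rho_\omega\|/10, \tag{9}
$$

and $\|\rho_\omega\|\ge c$.

**Step 2: the seminorm.** Applying (7) twice shows that, for $k\ge2$ and every real $t$,

$$
\int(z-t)_+U_k(z)w_{q/2}(z)\,dz=\gamma_k^{-1}w(t)P_{k-2}(t),\qquad\gamma_k^2=k(k-1)(k+q)(k+q+1).
$$

For $y\in\mathcal P_k$, define

$$
\Psi_{k,y}(x)=\gamma_kd_k\int_{\mathbb S}y(u)U_k(u\cdot x)\,du.
$$

Expand a ridge function in the polynomials $U_l$ and use (a)–(c). This gives

$$
\int_{\mathbb B}\Psi_{k,y}(x)(u\cdot x-t)_+\,dx=w(t)P_{k-2}(t)y(u),\qquad\|\Psi_{k,y}\|_{L^2(\mathbb B)}^2=\gamma_k^2d_k\|y\|_{L^2(\mathbb S)}^2. \tag{10}
$$

By (a), these functions are orthogonal to constants, and to each other for different $k$.

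Let $\mathcal V$ be the space of functions

$$
\Phi(u,t)=\sum_{j=2D}^Jy_j(u)P_j(t),
$$

where each $y_j$ is a polynomial of degree at most $2D$. Let $y_j^e$ be the part of $y_j$ with the parity of $j$. Since $2D\le j+2$ and $|u|=1$, we have $y_j^e\in\mathcal P_{j+2}$. Put $\Psi_\Phi=\sum_j\Psi_{j+2,y_j^e}$. Because $\gamma_k^2d_k\asymp k^{q+3}$, (10) gives

$$
\|\Psi_\Phi\|_{L^2(\mathbb B)}\le C\omega^{(q+3)/2}\|\Phi\|.
$$

Define a linear map $\mathcal T:L^2(\mathbb B)\to\mathcal V$ and the seminorm by

$$
\langle\mathcal Tf,\Phi\rangle=\int_{\mathbb B}f\,\Psi_\Phi\quad(\Phi\in\mathcal V),\qquad\|f\|_\omega=\omega^{-(q+3)/2}\|\mathcal Tf\|.
$$

This proves (i). The map $\mathcal T$ annihilates constants. For a neuron $f(x)=(u\cdot x-t)_+$ with $u\in\mathbb S$, (10) gives the exact formula

$$
\langle\mathcal Tf,\Phi\rangle=\tfrac12w(t)\{\Phi(u,t)+\Phi(-u,-t)\}. \tag{11}
$$

Now $H_{\omega'}(z)=\int H_{\omega'}''(t)(z-t)_+\,dt$, and $H_{\omega'}''$ is even. Integrating (11) over $u$ and $t$ therefore yields

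$$
\mathcal TF_{\omega'}=(\omega')^{(q+3)/2}\,\Pi_{[2D,J]}\rho_{\omega'}. \tag{12}
$$

The right side is also the projection of $(\omega')^{(q+3)/2}\rho_{\omega'}$ onto $\mathcal V$. Since $D\asymp J\asymp\omega$ and $p$ is arbitrary in (8), this proves (iii).

**Step 3: a matrix of low rank.** Let $y_1,\dots,y_E$ be an orthonormal basis of the polynomials of degree at most $D$ on $\mathbb S$. Then $E\asymp D^{q-1}$, and rotation invariance gives $\sum_ly_l(u)^2=E$. Let $T_j$ be the Chebyshev polynomials, $T_j(\cos z)=\cos jz$. Define

$$
e_{lj}(u,t)=y_l(u)T_j(t)\quad(l\le E,\ 0\le j<D),
$$

$$
\mathcal U=\operatorname{span}\{y_l(u)P_i(t):l\le E,\ 3D\le i\le J-D\}.
$$

By orthogonality, $T_jP_i$ is a combination of the $P_k$ with $|k-i|\le j$. Hence $e_{lj}\Phi\in\mathcal V$ for every $\Phi\in\mathcal U$.

For a square-integrable $\rho$, let $M_\rho:\mathbb R^{ED}\to\mathcal U$ be the linear map whose $(l,j)$ column is the projection of $\rho e_{lj}$ onto $\mathcal U$. Its entries are $\langle\rho,e_{lj}\Phi\rangle$, so it depends only on the projection of $\rho$ onto $\mathcal V$. Since $\sum_{l,j}e_{lj}^2\le ED$, its Frobenius norm satisfies

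$$
\|M_\rho\|_F^2\le ED\,\|\rho\|^2. \tag{13}
$$

If $f$ is a neuron, (11) shows that the entries of $M_{\mathcal Tf}$ are

$$
\tfrac12w(t)\{e_{lj}(u,t)\Phi(u,t)+e_{lj}(-u,-t)\Phi(-u,-t)\}.
$$

This matrix has rank at most two. Consequently, for every network $N$ with $m$ neurons and arbitrary weights,

$$
\operatorname{rank}M_{\mathcal TN}\le2m. \tag{14}
$$

**Step 4: the target has many large singular values.** We have $w(t)\le(1-t^2)^{-1/2}$ on $(-1,1)$. The $T_j$ are orthogonal for the latter weight, with squared norms at most $\pi$. Therefore

$$
\|M_{\rho_\omega}\|_{\rm op}^2\le\pi\|\rho_\omega\|_\infty^2\le C. \tag{15}
$$

The identity $T_{2j}=2T_j^2-1$ implies $T_j^2+T_{2j}^2\ge7/16$. Summing over $0\le j<D/2$ counts each index at most twice, so

$$
\sum_{j<D}T_j(t)^2\ge D/10\qquad(|t|\le1).
$$

The function $\rho_1$ in (9) satisfies $\rho_1e_{lj}\in\mathcal U$. Hence $\|M_{\rho_1}\|_F^2\ge ED\|\rho_1\|^2/10$. Combining this with (9) and (13) gives

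$$
\|M_{\rho_\omega}\|_F\ge\sqrt{ED}\Big(\frac{0.9}{\sqrt{10}}-0.1\Big)\|\rho_\omega\|\ge c\sqrt{ED}. \tag{16}
$$

By the Eckart–Young theorem, any matrix $M'$ of rank at most $2m$ satisfies

$$
\|M-M'\|_F^2\ge\|M\|_F^2-2m\|M\|_{\rm op}^2.
$$

Apply this to $M=M_{\rho_\omega}$ and $M'=\omega^{-(q+3)/2}M_{\mathcal TN}$. Equations (12)–(16) give

$$
ED\,\|F_\omega-N\|_\omega^2\ge c^2ED-Cm.
$$

Since $ED\asymp\omega^q$, part (ii) follows for a sufficiently small $c_0$. $\square$

*Proof of Lemma A.3.* Replacing $\alpha$ by $\bar\alpha$, we may assume that $\alpha\le2q$. If $m<R^{C_1}$, for a large constant $C_1$, the network $N=0$ suffices. Assume from now on that $m\ge R^{C_1}$. The construction uses independent random offsets, in the spirit of the stratified sampling of Makovoz (1996).

**Step 1: frequency bands.** Multiply $g$ by a smooth cutoff to obtain $\tilde g$, equal to $g$ on $\{|x|\le R\}$ and zero for $|x|\ge2R$, with $\|\tilde g\|_{C^\alpha}\le C$. Take a radial Littlewood–Paley decomposition $\tilde g=\sum_{j\ge0}g_j$, with $\hat g_j$ supported in the ball of radius $2^{j+1}$. Taylor's formula and the vanishing moments of the filters give

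$$
\|g_j\|_\infty\le C2^{-j\alpha},\qquad\|g_j\|_2\le CR^{q/2}2^{-j\alpha}.
$$

Fourier inversion in polar coordinates yields

$$
g_j(x)=\int_{\mathbb S}h_{j,u}(u\cdot x)\,du,\qquad h_{j,u}(t)=c_q\int_{\mathbb R}|r|^{q-1}\hat g_j(ru)e^{irt}\,dr.
$$

The functions $h_{j,u}$ are real. By Plancherel's theorem,

$$
\int_{\mathbb S}\|h_{j,u}\|_2^2\,du\le CR^q2^{j(q-1-2\alpha)}. \tag{17}
$$

**Step 2: directions.** Bondarenko et al. (2013) proved that, for every integer $n'\ge C_qd^{q-1}$, there are $n'$ points on $\mathbb S$ whose average integrates all polynomials of degree at most $d$ exactly. Choose such points $u_{j1},\dots,u_{jn_j}$ for $d=\lceil50R2^j\rceil$, with $n_j\asymp(R2^j)^{q-1}$. Write $h_{ji}=h_{j,u_{ji}}$. Averaging over rotations of the points and using (17), we may arrange that

$$
\frac1{n_j}\sum_i\|h_{ji}\|_2^2\le CR^q2^{j(q-1-2\alpha)}. \tag{18}
$$

Fix $|x|\le R$. As a function of $u$, $h_{j,u}(u\cdot x)$ is a mixture of the functions $e^{iru\cdot(x-y)}$, with total mass at most $CR^q2^{jq}$ and $|r(x-y)|\le6R2^j$. Each of these differs from its Taylor polynomial of degree $d$ by at most $e^{-d}$. Consequently,

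$$
\sum_{j\ge0}\sup_{|x|\le R}\Big|g_j(x)-\frac1{n_j}\sum_ih_{ji}(u_{ji}\cdot x)\Big|\le Ce^{-40R}\le Cm^{-40}. \tag{19}
$$

**Step 3: offsets.** Let $J$ be the largest integer with $C_2R^{q+1}2^{Jq}\le m$, for a large constant $C_2$. For $0\le j\le J$, put $\delta_j=2^{(j-J)q-j-1}$.

Define $\tilde h_{ji}$ by dividing the Fourier transform of $h_{ji}$ by $\{\sin(r\delta_j/2)/(r\delta_j/2)\}^2$. This divisor lies in $[1/2,1]$ for $|r|\le2^{j+1}$. Let $S_{ji}$ be the piecewise linear interpolant of $\tilde h_{ji}$ on a grid of spacing $\delta_j$. Shift these grids uniformly and independently at random.

Averaging over the shift convolves $\tilde h_{ji}$ with the normalized hat function, whose Fourier transform is the divisor above. Hence $\mathbb ES_{ji}=h_{ji}$. For $p=2$ and $p=\infty$, the interpolation error is at most $\delta_j^2\|\tilde h_{ji}''\|_p$. Since $\tilde h_{ji}$ is band-limited, it follows that, for every shift,

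$$
\|S_{ji}-h_{ji}\|_2^2+2^{-j}\|S_{ji}-h_{ji}\|_\infty^2\le C2^{4q(j-J)}\|h_{ji}\|_2^2. \tag{20}
$$

Let

$$
N(x)=\sum_{j\le J}\frac1{n_j}\sum_iS_{ji}(u_{ji}\cdot x),
$$

retaining in each spline only the hat functions whose support meets $[-R,R]$. This does not change the sum on $\{|x|\le R\}$. Each hat uses three neurons, so their total number is at most

$$
C\sum_{j\le J}n_jR/\delta_j\le CR^q(J+1)2^{Jq}\le m.
$$

The offsets are at most $R+2$ in absolute value. Since $\|\tilde h_{ji}\|_\infty\le CR^q2^{jq}\le m$ and $\delta_j^{-1}\le m$, the outer coefficients are at most $m^3$.

**Step 4: the error.** The spline errors are independent and centered, and each $u_{ji}\cdot G$ has density at most one. By (18) and (20),

$$
\mathbb E\big[\{N(G)-\mathbb E_{\rm shifts}N(G)\}^2\,\mathbf 1_{\{|G|\le R\}}\big]\le CR^q\sum_{j\le J}2^{4q(j-J)-2j\alpha}\le CR^{q+1}2^{-2J\alpha}.
$$

The last inequality uses $\alpha\le2q$. With probability at least $1/2$ over the shifts, the corresponding error is at most twice this bound.

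On $\{|x|\le R\}$, (19) shows that the mean network differs from $g$ by at most $C2^{-J\alpha}+Cm^{-40}$. The region $\{|G|>R\}$ contributes at most $Cm^8e^{-R^2/4}\le Cm^{-4}$ to the squared error. Since $2^{-Jq}\le CR^{q+1}/m$, these estimates give the required $L^2$ bound.

Finally, (18), (20) and $\alpha\ge1$ give

$$
\sum_{j,i}n_j^{-2}\sup_{\rm shifts}\|S_{ji}-h_{ji}\|_\infty^2\le CR^q2^{-J}.
$$

The network and its mean are $m^4$-Lipschitz. Apply Hoeffding's inequality on an $m^{-5}$-net of $\{|x|\le R\}$. The two functions differ by at most $1/2$ throughout this ball, except with probability at most $m^C\exp(-c2^J/R^q)$. For large $C_1$, this probability is less than $1/2$, and the mean network is within $1/2$ of $g$ on the ball. Some choice of shifts therefore satisfies both conclusions. $\square$

## References

Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Annals of Mathematics* 178.

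Bruna, J. (2026). The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Annals of Statistics* 34.

Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Annals of Statistics* 39.

Chui, C. K., Lin, S.-B. and Zhou, D.-X. (2019). Deep neural networks for rotation-invariance approximation and learning. *Analysis and Applications* 17.

Daniely, A. (2017). Depth separation for neural networks. *COLT*.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.

Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2008). Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *Journal of Approximation Theory* 152.

Maiorov, V. E. (1999). On best approximation by ridge functions. *Journal of Approximation Theory* 99.

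Maiorov, V. E. and Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics* 13.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory* 85.

Mao, T., Siegel, J. W. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint.

Oskolkov, K. I. (1997). Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. *Proceedings of the Steklov Institute of Mathematics* 219.

Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis* 30.

Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B. and Liao, Q. (2017). Why and when can deep—but not shallow—networks avoid the curse of dimensionality: a review. *International Journal of Automation and Computing* 14.

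Safran, I. and Shamir, O. (2017). Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.

Siegel, J. W. and Xu, J. (2022). High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Applied and Computational Harmonic Analysis* 58.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics* 368.

Zhou, H., Hong, J.-S., Ding, X. and Wang, J.-L. (2026). Deep neural network regression with functional covariates. *ICML*, PMLR 306.
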